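\documentclass[technote,12pt,draftcls,onecolumn,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\uq}{\underline{q}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Polynomial-Time Approach to Computing the Minimal Invariant Polytope with Given Normals for Linear Difference Inclusions Whose Disturbance Sets Contain the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A robust positively invariant polytope with prescribed normal vectors is sought for a discrete-time system that switches arbitrarily among finitely many linear modes with additive polytopic disturbances. For rational data and disturbance sets that contain the origin, the smallest such polytope containing the origin is computed exactly, or shown not to exist, in polynomial time. The method assigns one mode to each normal vector, by means of a recent fixed-point algorithm for the maximum norm, and then solves one linear program. This extends Trodden's one-step result for a single stable mode. If one disturbance set may exclude the origin, the existence problem is NP-complete already for two modes.
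\end{abstract}

\section{Introduction}

This note concerns the linear difference inclusion
\begin{equation}
x^+ = A_j x + w, \qquad x \in \mbb{C}_j, \quad w \in \mbb{W}_j, \quad j \in \{1,\dots,m\},
\label{eq:dyn}
\end{equation}
with state $x\in\mbb{R}^n$. At each step, any mode $j$ whose polyhedral domain $\mbb{C}_j$ contains $x$ may act, together with any disturbance in the polytope $\mbb{W}_j$. A set $\mc{R}$ is robust positively invariant (RPI) if
\begin{equation}
A_j x + w \in \mc{R} \quad \text{for all } j,\ x \in \mc{R}\cap\mbb{C}_j,\ w \in \mbb{W}_j.
\label{eq:rpi}
\end{equation}
Given $P\in\mbb{R}^{r\times n}$, we seek the smallest RPI set of the form $\{x : Px\le q\}$ with $q\geq 0$. Following~\cite{Tro16}, we call it the $(P,r)$-mRPI set. When every $\mbb{C}_j$ is $\mbb{R}^n$, the model covers arbitrary switching. It also covers polytopic uncertainty in the system matrix, because invariance of a convex set need only be checked at the vertex matrices. When the $\mbb{C}_j$ are cones, it covers feedback laws that are linear on each cone.

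Small RPI sets determine how much the constraints must be tightened in tube-based predictive control~\cite{MSR05}, and prescribing the normals keeps their description short. Rakovi\'c, Kouvaritakis and Cannon~\cite{RKC13} characterized the $(P,r)$-mRPI set as a fixed point and gave an iteration that converges to it. Trodden~\cite[Theorem~4]{Tro16} treated one stable mode whose disturbance set has the origin in its interior. He showed that a single linear program (LP) returns the set, and that this LP is unbounded when the set does not exist.

With several modes, less is known. Rakovi\'c and Trodden~\cite{RT25} study existence and uniqueness for linear difference inclusions. Their optimization problem is nonconvex, and they offer an exact mixed-integer reformulation and a convergent fixed-point iteration. The problem becomes an LP if the vertex configuration of the polytope is prescribed as well~\cite{VMH24}; this loses nothing in the plane, but in general it restricts the family of sets. In program analysis, the strategy iteration of Gawlitza and Seidl~\cite{GS07} computes least invariants with given normals exactly, with an exponential bound on the number of LPs; see also~\cite{GM12}. To our knowledge, no polynomial-time method has been published for two or more modes in arbitrary dimension.

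Suppose that every $\mbb{W}_j$ and $\mbb{C}_j$ contains the origin and that $P$ defines bounded sets. Our main result, Theorem~\ref{thm:main}, is that for rational data one can choose, in polynomial time, one mode for each row of $P$ so that the conclusion of Trodden's theorem holds for the resulting LP. The $(P,r)$-mRPI set is therefore computed exactly, or shown not to exist, in polynomial time, with $n$, $r$ and $m$ all part of the input. Neither stability nor an interior point of $\mbb{W}_j$ is assumed. Three further results accompany it.
\begin{itemize}
\item For one mode, a single LP written directly from the data suffices under these weaker assumptions (Corollary~\ref{cor:one}).
\item If each $\mbb{W}_j$ has the origin in its interior and the set exists, strategy iteration finds it within $1+r(m-1)(\lfloor\kappa\ln\kappa\rfloor+1)$ rounds, where $\kappa$ measures the size of the set relative to the disturbances (Theorem~\ref{thm:iter}).
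\item Two modes are enough to encode simple stochastic games. If one of the two disturbance sets may exclude the origin, existence is NP-complete (Theorem~\ref{thm:hard}).
\end{itemize}

Theorem~\ref{thm:main} relies on one substantial external tool: the polynomial-time algorithm for approximate fixed points in the maximum norm, which is due to OpenAI~\cite{OAI26} and is treated in the preprints~\cite{LXF26,ACIT26,Fea26}. The tool does not apply directly. Our fixed-point map can expand that norm, and it may have no fixed point or a continuum of them, while we need the least one exactly. Sections~\ref{sec:exist} and~\ref{sec:LP} bridge this gap. Unlike the method of~\cite{Tro16}, ours precedes the final LP by a search when $m>1$. The known bound for the search has high degree, so Theorem~\ref{thm:main} is a complexity result, and the iteration of Theorem~\ref{thm:iter} is the one suited to implementation. The three results listed above do not depend on the tool.

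Section~\ref{sec:exist} describes the fixed-point map, and Section~\ref{sec:LP} gives the algorithms. The hardness results are in Section~\ref{sec:hard}. Section~\ref{sec:ex} contains examples and Section~\ref{sec:conc} concludes.

\emph{Notation:} $\mbb{R}_{0+}$ denotes the non-negative reals. Inequalities between vectors are componentwise, $P_i$ is row $i$ of $P$, and $\supp q=\{i:q_i\neq0\}$. The indicator vector of an index set $S$ is $\mathbf{1}_S$. We write $h(\mc{X},v)=\sup\{v^\top x:x\in\mc{X}\}$. A polytope is a bounded polyhedron, possibly with empty interior. Polynomial time refers to deterministic algorithms and to the binary length of the data.

\section{Existence and structure of the $(P,r)$-mRPI set}
\label{sec:exist}

Write
\begin{equation*}
\mbb{W}_j=\{w:F_jw\le g_j\},\qquad \mbb{C}_j=\{x:E_jx\le e_j\},\qquad \mc{R}(q)=\{x:Px\le q\},
\end{equation*}
where $q\in\mbb{R}^r_{0+}$ throughout. The following assumptions are in force in this section and the next.

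\begin{assump}\label{as:W}
Each $\mbb{W}_j$ is bounded, and each $\mbb{W}_j$ and $\mbb{C}_j$ contains the origin; that is, $g_j\ge0$ and $e_j\ge0$.
\end{assump}

\begin{assump}\label{as:P}
The rows of $P$ are non-zero, and the sets $\mc{R}(q)$ are bounded.
\end{assump}

The restriction to $q\ge0$, which is also made in~\cite{Tro16}, means that $\mc{R}(q)$ contains the origin. Every non-empty closed RPI set does so if some mode has a stable matrix and domain $\mbb{R}^n$.

For each row $i$ and mode $j$, define
\begin{equation}
f_{ij}(q)=\max\{P_i(A_jx+w): Px\le q,\ E_jx\le e_j,\ F_jw\le g_j\},
\label{eq:fij}
\end{equation}
and let $f_i(q)=\max_j f_{ij}(q)$. By~\eqref{eq:rpi}, $\mc{R}(q)$ is RPI if and only if $f(q)\le q$. One evaluation of $f$ takes $rm$ LPs in $2n$ variables.

\begin{lem}\label{lem:pieces}
On $\mbb{R}^r_{0+}$, each $f_{ij}$ is the minimum of finitely many affine functions $\eta^\top q+a$ with $\eta\ge0$ and $a\ge0$, called its \emph{pieces}. Hence $f_{ij}$ is non-negative, continuous, non-decreasing and concave, and
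\begin{equation}
q\le tq',\quad t\ge1 \quad\Longrightarrow\quad f(q)\le t f(q').
\label{eq:sub}
\end{equation}
\end{lem}
\begin{IEEEproof}
The LP~\eqref{eq:fij} is bounded and has the feasible point $x=w=0$. By duality, its value is the minimum of $\eta^\top q+\mu^\top e_j+\nu^\top g_j$ over the polyhedron
\begin{equation}
\{(\eta,\mu,\nu)\ge0:\ \eta^\top P+\mu^\top E_j=P_iA_j,\ \nu^\top F_j=P_i\}.
\label{eq:dual}
\end{equation}
This polyhedron does not depend on $q$, and the minimum is attained at a vertex. Each vertex gives a piece, with $a=\mu^\top e_j+\nu^\top g_j\ge0$. Property~\eqref{eq:sub} holds for each piece, and it is preserved by minima and maxima.
\end{IEEEproof}

Fix an integer $\Delta\ge1$ such that every non-zero coefficient of every piece is at least $1/\Delta$. For rational data we require more: each piece must have the form
\begin{equation}
(\eta,a)=(\tilde\eta,\tilde a)/D,\quad\text{with integers}\quad 1\le D\le\Delta,\quad 0\le\tilde\eta_l,\tilde a\le\Delta.
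\label{eq:Delta}
\end{equation}
The standard size bound for vertices~\cite[Ch.~10]{Sch86}, applied to~\eqref{eq:dual}, gives such a $\Delta$ in polynomial time without listing the pieces.

The next lemma is the usual monotone iteration, as in~\cite{RKC13,RT25}.

\begin{lem}\label{lem:least}
Let $q^{[0]}=0$ and $q^{[k+1]}=f(q^{[k]})$. This sequence is non-decreasing, and it is bounded if and only if some $\mc{R}(u)$ is RPI. In that case its limit $q^*$ satisfies $f(q^*)=q^*$, and $q^*\le u$ whenever $\mc{R}(u)$ is RPI.
\end{lem}
\begin{IEEEproof}
The sequence is non-decreasing because $f(0)\ge0$ and $f$ is monotone. If $f(u)\le u$, then $q^{[k]}\le u$ by induction. If the sequence is bounded, its limit is a fixed point by continuity, and so defines an RPI set.
\end{IEEEproof}

\begin{defin}
When the limit $q^*$ exists, $\mc{R}(q^*)$ is the $(P,r)$-mRPI set of~\eqref{eq:dyn}.
\end{defin}

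Because the origin need not be interior to $\mbb{W}_j$, some entries of $q^*$ may vanish. To find them, let
\begin{equation*}
S_0=\emptyset,\qquad S_k=\supp f(\mathbf{1}_{S_{k-1}}),\qquad S=S_r.
\end{equation*}
Define $\uq_i=(2\Delta)^{-k}$ if $k$ is the first index with $i\in S_k$, and $\uq_i=0$ if $i\notin S$. Both $S$ and $\uq$ are obtained from $r$ evaluations of $f$.

\begin{lem}\label{lem:supp}
(i) $S=\supp q^{[r]}$. (ii) If $\supp q\subseteq S$, then $\supp f(q)\subseteq S$. (iii) $f(\uq)\ge2\uq$.
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:pieces}, $f_i(q)>0$ if and only if, for some $j$, every piece of $f_{ij}$ has $a>0$ or has $\eta_l>0$ for some $l\in\supp q$. Thus $\supp f(q)$ is a monotone function of $\supp q$ alone. It follows that $S_k=\supp q^{[k]}$, and that this increasing chain is constant once two consecutive terms agree. Hence $S_{r+1}=S_r$, which gives (i) and (ii).

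If $i\in S_k\setminus S_{k-1}$, then for some $j$ every piece of $f_{ij}$ has $a\ge1/\Delta$, or has $\eta_l\ge1/\Delta$ for some $l\in S_{k-1}$. Therefore $f_i(\uq)\ge\Delta^{-1}(2\Delta)^{-(k-1)}=2\uq_i$. For $i\notin S$, (iii) is trivial.
\end{IEEEproof}

If $S$ is empty, then $q^*=0$ and the results below are immediate. We therefore take $S\ne\emptyset$ in the proofs.

\section{Computing the $(P,r)$-mRPI set in polynomial time}
\label{sec:LP}

\subsection{The LP associated with a selection of modes}

A \emph{selection} $\sigma$ assigns a mode $\sigma(i)$ to each row $i$. Write $f^\sigma_i=f_{i\sigma(i)}$, and call $\sigma$ \emph{active at} $q$ if $f^\sigma(q)=f(q)$. Consider the LP
\begin{equation*}
\mbb{P}_\sigma\colon\quad \max_{q\ge0,\ \xi^i,\ \omega^i}\ \sum_{i=1}^r q_i
\end{equation*}
subject to, for $i=1,\dots,r$,
\begin{subequations}
\begin{align}
q_i&\le P_i\bigl(A_{\sigma(i)}\xi^i+\omega^i\bigr),\label{eq:lpa}\\
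P\xi^i&\le q,\qquad E_{\sigma(i)}\xi^i\le e_{\sigma(i)},\qquad F_{\sigma(i)}\omega^i\le g_{\sigma(i)},\label{eq:lpb}\\
q_i&=0\quad\text{if } i\notin S.\label{eq:lpc}
\end{align}
\end{subequations}
Constraints \eqref{eq:lpa} and \eqref{eq:lpb} follow the construction of~\cite{Tro16}, with a separate mode for each row. The feasible values of $q$ form the polyhedron
\begin{equation*}
\mc{Q}_\sigma=\{q\ge0:\ q\le f^\sigma(q),\ \supp q\subseteq S\},
\end{equation*}
which contains $0$. Problem $\mbb{P}_\sigma$ is unbounded exactly when $\mc{Q}_\sigma$ is.

The following comparison uses the scaling argument of~\cite[Theorem~3]{Tro16}.

\begin{lem}\label{lem:comp}
Suppose that some $\hat q\in\mc{Q}_\sigma$ satisfies $\hat q_i<f_i^\sigma(\hat q)$ for all $i\in S$. If $q^*$ exists, then $q\le q^*$ for every $q\in\mc{Q}_\sigma$.
\end{lem}
\begin{IEEEproof}
Let $y=(1-\theta)q+\theta\hat q$ with $0<\theta\le1$. Then $\supp y\subseteq S$, and concavity gives $y_i<f_i^\sigma(y)\le f_i(y)$ for $i\in S$. By Lemma~\ref{lem:supp}(i), $q^*$ is positive on $S$. Let $t=\max_{l\in S}y_l/q^*_l$, attained at $i$, so that $y\le tq^*$. If $t\ge1$, then~\eqref{eq:sub} yields
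\begin{equation*}
y_i<f_i(y)\le tf_i(q^*)=tq_i^*=y_i,
\end{equation*}
which is impossible. Hence $y\le q^*$. Now let $\theta\to0$.
\end{IEEEproof}

This already removes the stability and interiority assumptions from~\cite[Theorem~4]{Tro16}.

\begin{cor}\label{cor:one}
Suppose Assumptions~\ref{as:W} and~\ref{as:P} hold and $m=1$; the data may be real. If $q^*$ exists, it is the unique optimal $q$ in $\mbb{P}_\sigma$. Otherwise $\mbb{P}_\sigma$ is unbounded. The same holds for an LP of polynomial size that can be written down without computing $S$.
\end{cor}
\begin{IEEEproof}
Here $f^\sigma=f$. By Lemmas~\ref{lem:least} and~\ref{lem:supp}, the closed set $\mc{Q}_\sigma$ contains every $q^{[k]}$. So it is unbounded if $q^*$ does not exist, and it contains $q^*$ otherwise. In the latter case $q^*$ is its greatest element, by Lemma~\ref{lem:comp} with $\hat q=\uq$.

For the last claim, let $f(y;t)$ denote $f(y)$ with $(e_1,g_1)$ replaced by $(te_1,tg_1)$. Introduce variables $t\ge0$ and $y^1,\dots,y^r\ge0$, put $y^0=0$, and replace~\eqref{eq:lpc} by
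\begin{equation*}
q\le y^r,\qquad y^k\le f(y^{k-1};t)\quad(k=1,\dots,r).
\end{equation*}
These constraints become linear when auxiliary vectors are added as in \eqref{eq:lpa} and \eqref{eq:lpb}. Since $f(ty;t)=tf(y)$, the greatest feasible $y^r$ for a given $t$ is $tq^{[r]}$. As $t$ may be arbitrarily large, the new constraints say exactly that $\supp q\subseteq S$.
\end{IEEEproof}

\subsection{Finding the selection}

For $m>1$ there are $m^r$ selections. We show that a correct one can be read from any vector that lies strictly below its image under $f$ and is, in each coordinate, either close to that image or very large.

Let the data be rational, and let $M$ be the least power of two with
\begin{equation*}
M\ge(r+1)!\,(2\Delta)^{r+1}.
\end{equation*}
Assumption~\ref{as:P} forces $r\ge2$, so $M\ge64$. Consider a polyhedron in at most $r+1$ variables, defined by any number of inequalities whose coefficients and right-hand sides are integers in $[-\Delta,\Delta]$. By Cramer's rule, each coordinate $v$ of a vertex is a ratio of integers of magnitude at most $(r+1)!\,\Delta^{r+1}$. Hence
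\begin{equation}
v=0\qquad\text{or}\qquad 1/M<|v|<M/2.
\label{eq:vertex}
\end{equation}
Using such a gap to pass from an approximate solution to an exact one is standard; compare~\cite[Lemma~5]{LXF26}. In the next result, the strict inequality ensures that the exact solution is the \emph{least} one.

\begin{prop}\label{prop:select}
Let $\hat q\ge0$ satisfy $\supp\hat q\subseteq S$ and
\begin{equation}
\min\{M/2,\ f_i(\hat q)-1/M\}\ \le\ \hat q_i\ <\ f_i(\hat q)\qquad(i\in S).
\label{eq:near}
\end{equation}
Let $\sigma$ be active at $\hat q$. Then $\mc{Q}_\sigma$ is bounded if and only if $q^*$ exists, and in that case $q^*$ is its greatest element.
\end{prop}
\begin{IEEEproof}
The vector $\hat q$ meets the hypothesis of Lemma~\ref{lem:comp}. So if $q^*$ exists, it is an upper bound for $\mc{Q}_\sigma$. It remains to show that if $\mc{Q}_\sigma$ is bounded, then $q^*$ exists and belongs to it.

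Suppose $\mc{Q}_\sigma$ is bounded. It is defined by $q\ge0$, by~\eqref{eq:lpc}, and by the inequalities $q_i\le\eta^\top q+a$, one for each piece of each $f_i^\sigma$. After multiplication by the integer $D$ of~\eqref{eq:Delta}, each of these has integer coefficients in $[-\Delta,\Delta]$. Since $\mc{Q}_\sigma$ is the convex hull of its vertices, \eqref{eq:vertex} gives $\hat q_i<M/2$ for all $i$. Therefore
\begin{equation}
f_i(\hat q)\le\hat q_i+1/M\qquad(i=1,\dots,r),
\label{eq:resid}
\end{equation}
by~\eqref{eq:near} for $i\in S$ and by Lemma~\ref{lem:supp}(ii) for $i\notin S$.

For each pair $(i,j)$, choose a piece $(\eta_{ij},a_{ij})$ of $f_{ij}$ that attains the minimum at $\hat q$. Consider the LP
\begin{equation*}
\min\bigl\{t:\ q\in\mc{Q}_\sigma,\ t\ge0,\ \eta_{ij}^\top q+a_{ij}\le q_i+t\ \text{ for all } i,j\bigr\}.
\end{equation*}
By~\eqref{eq:resid}, the point $(\hat q,1/M)$ is feasible. The feasible set lies in the non-negative orthant, so the minimum is attained at a vertex $(q^\circ,t^\circ)$, with $t^\circ\le1/M$. The constraints again scale to integers in $[-\Delta,\Delta]$, so~\eqref{eq:vertex} forces $t^\circ=0$. Thus
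\begin{equation*}
f_{ij}(q^\circ)\le\eta_{ij}^\top q^\circ+a_{ij}\le q_i^\circ\quad\text{for all } i,j,
\end{equation*}
and $\mc{R}(q^\circ)$ is RPI. By Lemma~\ref{lem:least}, $q^*$ exists and $q^*\le q^\circ$. By Lemma~\ref{lem:comp}, $q^\circ\le q^*$. Hence $q^*=q^\circ\in\mc{Q}_\sigma$.
\end{IEEEproof}

To compute $\hat q$ we use the following result. It comes from the extremal-price method of~\cite{OAI26}, and we quote it in the form proved in~\cite{LXF26}.

\begin{theorem}[{\cite[Lemma~4]{LXF26}}]\label{thm:box}
Let $G\colon[-1,1]^d\to[-1,1]^d$ satisfy $\|G(y)-G(y')\|_\infty\le\|y-y'\|_\infty$ for all $y,y'$. Suppose an oracle evaluates $G$ at dyadic points to any requested number of bits. Then a deterministic algorithm finds a dyadic $y\in[-1,1]^d$ with $\|G(y)-y\|_\infty\le2^{-k}$ in time polynomial in $d$ and $k$. The bound includes the lengths of all queries and answers.
\end{theorem}

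Maps with property~\eqref{eq:sub} are nonexpansive in logarithmic coordinates, a familiar fact from nonlinear Perron--Frobenius theory~\cite{LN12}. We apply it to a version of $f$ that is slightly damped, to obtain the strict inequality in~\eqref{eq:near}, and capped, so that a fixed point always exists.

\begin{prop}\label{prop:find}
A rational $\hat q$ as in Proposition~\ref{prop:select} can be found in time polynomial in $r$ and $\log\Delta$, apart from polynomially many evaluations of $f$ at rational points of polynomial length.
\end{prop}
\begin{IEEEproof}
In this proof all arguments of $f$ vanish outside $S$, and only coordinates in $S$ are written. Two positive vectors are \emph{within a factor} $t\ge1$ if each is at most $t$ times the other. Let $\delta=1/(4M^2)$ and
\begin{equation*}
T_i(q)=\min\{M,\ (1-\delta)f_i(q)\}.
\end{equation*}
By~\eqref{eq:sub}, if $q$ and $q'$ are within a factor $t$, then so are $T(q)$ and $T(q')$. By Lemma~\ref{lem:supp}(iii),
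\begin{equation}
q\ge\uq\quad\Longrightarrow\quad 1/M\le\uq_i\le T_i(q)\le M\qquad(i\in S).
\label{eq:range}
\end{equation}
For $y\in[-1,1]^S$, define
\begin{equation*}
q_i(y)=\max\{\uq_i,\ M^{y_i}\},\qquad G_i(y)=\log_M T_i(q(y)).
\end{equation*}
By~\eqref{eq:range}, $G$ maps the cube into itself. If $\|y-y'\|_\infty=\rho$, then $q(y)$ and $q(y')$ are within a factor $M^\rho$, and so $\|G(y)-G(y')\|_\infty\le\rho$.

To evaluate $G(y)$ with error at most $2\rho$, compute a rational $q'$ within a factor $M^\rho$ of $q(y)$, evaluate $T(q')$ exactly, and take logarithms with error at most $\rho$. This needs one evaluation of $f$. The exponentials and logarithms take time polynomial in $\log M$, $\log(1/\rho)$ and the length of $y$~\cite{Bre76}.

Apply Theorem~\ref{thm:box} with $2^{-k}=\epsilon=\delta/M$, so that $k=O(\log M)$. For the resulting $y$, each $M^{y_i}$ is within a factor $M^\epsilon$ of $T_i(q(y))$. The same is true of $q_i(y)$, because $\uq_i\le T_i(q(y))$. Take a rational $\hat q$ within a factor $M^\epsilon$ of $q(y)$. Then $\hat q$ and $T(\hat q)$ are within a factor $M^{3\epsilon}$. Since $6\ln M\le M$, we have $M^{3\epsilon}\le\exp(\delta/2)\le1+\delta$, and hence
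\begin{equation*}
(1-\delta)T(\hat q)\le\hat q\le(1+\delta)T(\hat q).
\end{equation*}

Fix $i\in S$. The upper bound gives $0<\hat q_i\le(1-\delta^2)f_i(\hat q)<f_i(\hat q)$. If $T_i(\hat q)=M$, the lower bound gives $\hat q_i\ge M/2$. Otherwise $f_i(\hat q)<2M$, and
\begin{equation*}
\hat q_i\ge(1-\delta)^2f_i(\hat q)\ge f_i(\hat q)-4\delta M=f_i(\hat q)-1/M.
\end{equation*}
This proves~\eqref{eq:near}.
\end{IEEEproof}

The two propositions combine to give the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:W} and~\ref{as:P} hold and the data are rational. In polynomial time one can compute $S$ and a selection $\sigma$ with the following properties.
\begin{enumerate}
\item[(i)] If some $\mc{R}(q)$, $q\ge0$, is RPI for~\eqref{eq:dyn}, then $\mbb{P}_\sigma$ has an optimal solution, and every optimal solution has $q=q^*$.
\item[(ii)] If no such set is RPI, then $\mbb{P}_\sigma$ is unbounded.
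\end{enumerate}
In particular, the $(P,r)$-mRPI set can be computed exactly, or shown not to exist, in polynomial time.
\end{theorem}
\begin{IEEEproof}
Compute $\Delta$, $S$ and $\uq$, then $\hat q$ by Proposition~\ref{prop:find}, and then a selection active at $\hat q$. Rational LPs are solvable exactly in polynomial time~\cite{Sch86}, so these steps and the solution of $\mbb{P}_\sigma$ take polynomial time. A greatest element of $\mc{Q}_\sigma$ is the unique maximizer of $\sum_iq_i$. Thus (i) and (ii) follow from Lemma~\ref{lem:least} and Proposition~\ref{prop:select}.
\end{IEEEproof}

\begin{remark}
The bound $\Delta$ depends only on $P$ and on the longest description of a single mode. The number $m$ matters only when $f$ is evaluated and an active selection is found. Exponentially many modes are therefore allowed whenever these two tasks take polynomial time. An example is $x^+=(A+B\Theta C)x+w$, $w\in\mbb{W}$, where each row of the unknown matrix $\Theta$ has $1$-norm at most one. In that case
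\begin{equation*}
f_i(q)=h(\mbb{W},P_i^\top)+\max_{k,\,\pm}\ \max\bigl\{(P_iA\pm\|P_iB\|_1C_k)x:\ Px\le q\bigr\}.
\end{equation*}
\end{remark}

The running time does not depend on any contraction rate, except through the length of the data. This gives two further consequences. The second makes the Euler approximation for invariant polytopes~\cite{Bla99} uniform in $q$.

\begin{cor}\label{cor:more}
Under the hypotheses of Theorem~\ref{thm:main}, with every $\mbb{C}_j=\mbb{R}^n$, the following tasks take polynomial time.
\begin{enumerate}
\item[(i)] Given a rational $\lambda>0$, decide whether there are $q>0$ and $\lambda'\in[0,\lambda)$ with $A_j\mc{R}(q)\subseteq\lambda'\mc{R}(q)$ for all $j$, and find them if so. For $\lambda=1$, this finds a common Lyapunov function of the form $\max_iP_ix/q_i$ whenever one exists.
\item[(ii)] Compute the smallest $\mc{R}(q)$, $q\ge0$, that is invariant for $\dot x=A_jx+w$, $w\in\mbb{W}_j$, under arbitrary switching, or show that there is none.
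\end{enumerate}
\end{cor}
\begin{IEEEproof}
(i) Apply Theorem~\ref{thm:main} to the matrices $A_j/\lambda$ with $\mbb{W}_j=[-1,1]^n$. The RPI condition reads $c(q)/\lambda+d\le q$, where $d_i=\|P_i\|_1>0$ and $c_i(q)=\max_jh(A_j\mc{R}(q),P_i^\top)$. It implies $q>0$ and $c(q)<\lambda q$, so we may take $\lambda'=\max_ic_i(q)/q_i$. Conversely, suppose $q>0$ and $c(q)\le\lambda'q$ with $\lambda'<\lambda$. Since $c$ is positively homogeneous, a large multiple of $q$ satisfies the RPI condition.

(ii) By Nagumo's condition~\cite{Bla99}, $\mc{R}(q)$ is invariant if and only if
\begin{equation}
P_i(A_jx+w)\le0\quad\text{whenever } x\in\mc{R}(q),\ P_ix=q_i,\ w\in\mbb{W}_j.
\label{eq:nagumo}
\end{equation}
Using the size bound for vertices, compute a rational $\tau>0$ such that $\tau s\le1$ at every vertex of every polyhedron $\{(\eta,s)\ge0:\eta^\top P-sP_i=P_iA_j\}$. We claim that the invariant sets $\mc{R}(q)$ are exactly those that are RPI for $x^+=(I+\tau A_j)x+\tau w$. Theorem~\ref{thm:main} then applies.

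The RPI property clearly implies~\eqref{eq:nagumo}. Conversely, let $\mc{R}(q)$ be invariant. Lower the entries of $q$, without changing the set, until every inequality is attained. Fix $i$ and $j$, and maximize $P_iA_jx$ over the face $P_ix=q_i$. By~\eqref{eq:nagumo} and duality, some vertex $(\eta,s)$ satisfies $\eta^\top q-sq_i+h(\mbb{W}_j,P_i^\top)\le0$. For $x\in\mc{R}(q)$ and $w\in\mbb{W}_j$, it follows that
\begin{equation*}
P_i(x+\tau A_jx+\tau w)=(1-\tau s)P_ix+\tau\eta^\top Px+\tau P_iw\le q_i.
\end{equation*}
This proves the claim.
\end{IEEEproof}

\subsection{A bound for strategy iteration}

Suppose now that every $\mbb{W}_j$ has the origin in its interior, so that $S=\{1,\dots,r\}$. The strategy iteration of~\cite{GS07} then takes a simple form. Start from any selection $\sigma_0$. In round $k=0,1,\dots$, solve $\mbb{P}_{\sigma_k}$. If it is unbounded, report that no $\mc{R}(q)$ is RPI. Otherwise let $q^k$ be its solution, and return $q^k$ if $f(q^k)=q^k$. If not, let $\sigma_{k+1}$ be active at $q^k$ and continue.

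The bound below adapts the counting argument developed for discounted decision processes and games~\cite{Ye11,HMZ13,AG13}. Concavity takes the place of a discount factor.

\begin{theorem}\label{thm:iter}
Suppose Assumptions~\ref{as:W} and~\ref{as:P} hold and every $\mbb{W}_j$ has the origin in its interior; the data may be real. Then the iteration stops with the correct answer. If $q^*$ exists, the number of rounds is at most
\begin{equation*}
1+r(m-1)\bigl(\lfloor\kappa\ln\kappa\rfloor+1\bigr),\qquad\text{where}\quad \kappa=\max_{i,j}\frac{q_i^*}{h(\mbb{W}_j,P_i^\top)}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Since $f_{ij}(0)=h(\mbb{W}_j,P_i^\top)>0$, Lemma~\ref{lem:comp} applies to every selection, with $\hat q=0$. Together with Lemma~\ref{lem:least}, it shows that both stopping rules are correct.

By monotonicity, $\mc{Q}_\sigma$ is closed under componentwise maxima and under $f^\sigma$. Hence $q^k$ is the greatest element of $\mc{Q}_{\sigma_k}$, and $f^{\sigma_k}(q^k)=q^k$. Also $q^k\le f(q^k)=f^{\sigma_{k+1}}(q^k)$, so $\mc{Q}_{\sigma_{k+1}}$ contains $q^k$ and therefore $f(q^k)$. Thus $q^{k+1}\ge f(q^k)$ whenever round $k+1$ is bounded. The optimal values increase strictly, no selection repeats, and the iteration stops.

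Suppose $q^*$ exists. Then $\kappa\ge1$. Define the numbers
\begin{equation*}
\rho_{ij}=1-\frac{f_{ij}(q^*)}{q_i^*},\qquad \epsilon_k=\max_i\rho_{i\sigma_k(i)},\qquad \gamma_k=\max_i\Bigl(1-\frac{q_i^k}{q_i^*}\Bigr),
\end{equation*}
all of which lie in $[0,1]$. Each row $i$ has a mode $j$ with $\rho_{ij}=0$. For $\theta\in[0,1]$, concavity gives
\begin{equation}
f_{ij}\bigl((1-\theta)q^*\bigr)\ge(1-\theta)f_{ij}(q^*)+\theta f_{ij}(0)\ge(1-\theta-\rho_{ij}+\theta/\kappa)\,q_i^*.
\label{eq:conc}
\end{equation}
We claim that
\begin{equation*}
\epsilon_k\le\gamma_k\le\kappa\epsilon_k,\qquad\gamma_{k+1}\le(1-1/\kappa)\gamma_k.
\end{equation*}
The first inequality follows from $q^k=f^{\sigma_k}(q^k)\le f^{\sigma_k}(q^*)$. The second is trivial if $\kappa\epsilon_k\ge1$; otherwise~\eqref{eq:conc} with $\theta=\kappa\epsilon_k$ shows that $(1-\theta)q^*\in\mc{Q}_{\sigma_k}$. For the third, use $q^{k+1}\ge f\bigl((1-\gamma_k)q^*\bigr)$ and apply~\eqref{eq:conc} with $\theta=\gamma_k$ and $\rho_{ij}=0$.

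Let $\ell=\lfloor\kappa\ln\kappa\rfloor+1$. If round $k$ is not the last, then $\gamma_k>0$, so $\epsilon_k>0$. If round $k+\ell$ takes place, then $\epsilon_{k+\ell}\le\kappa\exp(-\ell/\kappa)\,\epsilon_k<\epsilon_k$. Were the iteration to continue beyond round $r(m-1)\ell$, the numbers $\epsilon_0,\epsilon_\ell,\dots,\epsilon_{r(m-1)\ell}$ would be $r(m-1)+1$ distinct positive values among the $\rho_{ij}$. But at most $r(m-1)$ of the $\rho_{ij}$ are positive.
\end{IEEEproof}

\section{Hardness with two modes}
\label{sec:hard}

This section shows that Theorem~\ref{thm:main} must at least solve simple stochastic games, and that it fails without the condition $0\in\mbb{W}_j$ unless $\mathrm{P}=\mathrm{NP}$. Hardness is known for programs whose transitions are given by logical formulas~\cite{GM12}. Here there are only two modes, both with domain $\mbb{R}^n$.

Call a function of $z\in\mbb{R}^K_{0+}$ a \emph{gate} if it has one of the forms
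\begin{equation*}
\text{(I)}\ \ \max\{c^\top z,\ \tilde c^\top z+b\},\qquad\text{(II)}\ \ \max\{b,\ 2c^\top z-b\},
\end{equation*}
with rational $c,\tilde c\ge0$ and $b\ge0$. Given gates $\varphi_k$ and $\psi_k$, which may coincide, consider the system
\begin{equation}
z\ge0,\qquad z_k\ge\min\{\varphi_k(z),\psi_k(z)\}\quad(k=1,\dots,K).
\label{eq:gates}
\end{equation}
We associate with it an inclusion with state $(s,u,v)\in\mbb{R}^{3K}$. In both modes $s^+=0$. If $\varphi_k$ has data $(c,\tilde c,b)$, then
\begin{equation*}
u_k^+=c^\top s\ \text{ in mode 1},\qquad
u_k^+=\begin{cases}b+\tilde c^\top s&\text{(form I)}\\ b-c^\top s&\text{(form II)}\end{cases}\ \text{ in mode 2}.
\end{equation*}
The update of $v_k$ is defined from $\psi_k$ in the same way. Thus $\mbb{W}_1=\{0\}$ and $\mbb{W}_2=\{\bar w\}$, where $\bar w\ge0$ collects the constants $b$. The matrices read only $s$ and return $s^+=0$, so $A_jA_{j'}=0$ for all $j,j'$. For each $k$, the matrix $P$ has five rows, given by the linear forms
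\begin{equation*}
s_k+2u_k,\qquad s_k-2u_k,\qquad s_k+2v_k,\qquad s_k-2v_k,\qquad -s_k.
\end{equation*}
Assumption~\ref{as:P} holds. Let $z_k(q)$ be the maximum of $s_k$ over $\mc{R}(q)$.

\begin{lem}\label{lem:gadget}
If $\mc{R}(q)$ is RPI, then $z(q)$ solves~\eqref{eq:gates}. Conversely, if $z$ solves~\eqref{eq:gates}, there is an RPI set $\mc{R}(q)$ with $z(q)\le z$. If all gates have form I, both statements remain true with $\mbb{W}_2=\{w:0\le w\le\bar w\}$.
\end{lem}
\begin{IEEEproof}
Given $z\ge0$, let $[-\alpha_k,\beta_k]$ be the smallest interval that contains $u_k^+$ for both modes and all $0\le s\le z$. For form I, with either choice of $\mbb{W}_2$, we have $\alpha_k=0$ and $\beta_k=\varphi_k(z)$. For form II, we have $\alpha_k=\max\{0,c^\top z-b\}$ and $\beta_k=\max\{c^\top z,b\}$. In both cases $\alpha_k,\beta_k\ge0$ and $\alpha_k+\beta_k=\varphi_k(z)$. Define $[-\alpha_k',\beta_k']$ likewise for $v_k^+$; its length is $\psi_k(z)$.

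Let $\bar q(z)$ have the entries $(2\beta_k,2\alpha_k,2\beta_k',2\alpha_k',0)$ in block $k$. Adding the inequalities in pairs shows that
\begin{equation*}
0\le s_k\le\min\{\varphi_k(z),\psi_k(z)\}\quad\text{on }\mc{R}(\bar q(z)).
\end{equation*}
The upper bound is attained with $u_k=(\beta_k-\alpha_k)/2$ and $v_k=(\beta_k'-\alpha_k')/2$. Moreover, $\bar q(z)$ is the least $q$ for which $\mc{R}(q)$ contains all successors of states with $0\le s\le z$.

If $z$ solves~\eqref{eq:gates}, then $0\le s\le z$ on $\mc{R}(\bar q(z))$, so this set is RPI, as required. Now let $\mc{R}(q)$ be RPI and put $z=z(q)$. The set $\mc{R}(q)$ is a product of $K$ convex sets that contain the origin, so every $s$ with $0\le s\le z$ occurs in it. Successors depend only on $s$, and hence $q\ge\bar q(z)$. Therefore $z_k\ge\min\{\varphi_k(z),\psi_k(z)\}$.
\end{IEEEproof}

\begin{theorem}\label{thm:hard}
Consider rational inclusions with $m=2$, $\mbb{C}_1=\mbb{C}_2=\mbb{R}^n$, $\mbb{W}_1=\{0\}$ and $A_jA_{j'}=0$ for all $j,j'$, under Assumption~\ref{as:P}.
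\begin{enumerate}
\item[(i)] Computing the values of a stopping simple stochastic game reduces in polynomial time to computing $q^*$ for such an inclusion that satisfies Assumption~\ref{as:W}.
\item[(ii)] If $\mbb{W}_2$ is an arbitrary single point, it is NP-complete to decide whether some $\mc{R}(q)$, $q\ge0$, is RPI.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) The value vector is the unique solution in $[0,1]^K$ of equations that set each $z_k$ to $0$, to $1$, or to the maximum, minimum or average of two coordinates~\cite{Con92}. Replacing each equality by $\ge$ gives a system~\eqref{eq:gates} with gates of form I. By monotone iteration from $0$, its least solution satisfies the equations and lies in $[0,1]^K$, so it is the value vector. By Lemma~\ref{lem:gadget}, with the box as $\mbb{W}_2$, it equals $z(q^*)$.

(ii) The description of $f_{ij}$ by the vertices of~\eqref{eq:dual} remains valid, although $a$ may now be negative. For membership in NP, guess one vertex for each pair $(i,j)$ and test whether some $q\ge0$ satisfies all the inequalities $\eta_{ij}^\top q+a_{ij}\le q_i$.

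For hardness, take a CNF formula in the variables $X_1,\dots,X_N$. We encode an assignment in one number $t$ by repeated folding. To keep all gates monotone, each signed quantity $p$ is carried as the pair $t\pm p$, in the spirit of Berkowitz's monotone simulation of slice functions~\cite{Ber82}. Consider the inequalities, for $k=1,\dots,N$,
\begin{align*}
y_0^-&\ge2, & y_0^+&\ge\max\{2,\ 2t-2\},\\
\mu_k&\ge\max\{y_{k-1}^+,\ y_{k-1}^-\}, & y_k^+&\ge\max\{2^{-k},\ \mu_k-2^{-k}\},\\
y_k^-&\ge\min\{y_{k-1}^+,\ y_{k-1}^-\}+2^{-k}, & \zeta&\ge\max_{\text{clauses }C}\ \min_{L\in C}\ y(L),\\
t&\ge\max\{y_0^-,\ \zeta+2^{-N-1}\}, & &
\end{align*}
where $y(X_k)=y_k^-$ and $y(\neg X_k)=y_k^+$. Once the inequality for $\zeta$ is split into binary maxima and minima, this is a system~\eqref{eq:gates} of polynomial size. The gates for $y_0^+,\dots,y_N^+$ have form II, and the others have form I. By Lemma~\ref{lem:gadget}, it suffices to show that the system is solvable if and only if the formula is satisfiable.

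Every solution has $t\ge2$. For fixed $t\ge2$, all inequalities but the last are acyclic and monotone, so we may take them with equality. Put
\begin{equation*}
p_0=t-2,\qquad p_k=|p_{k-1}|-2^{-k}.
\end{equation*}
Induction gives $\mu_k=t+|p_{k-1}|\ge2$ and $y_k^\pm=t\pm p_k$. Give the literal $X_k$ the value $p_k$ and the literal $\neg X_k$ the value $-p_k$. The last inequality then holds if and only if every clause contains a literal of value at least $2^{-N-1}$. If it holds, setting $X_k$ true exactly when $p_k>0$ satisfies the formula.

Conversely, take a satisfying assignment. Let $\chi_k=1$ if $X_k$ is true and $\chi_k=-1$ otherwise, and let $\chi_0=1$. Define
\begin{equation*}
p_N=\chi_N2^{-N-1},\qquad p_{k-1}=\chi_{k-1}(p_k+2^{-k}).
\end{equation*}
Downward induction gives $2^{-N-1}\le\chi_kp_k\le2^{-k}-2^{-N-1}$. Hence $p_k=|p_{k-1}|-2^{-k}$, and every true literal has value at least $2^{-N-1}$. So $t=2+p_0$ yields a solution.
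\end{IEEEproof}

\section{Examples}
\label{sec:ex}

In each example the sets $\mc{R}(q)$ are boxes, with the rows of $P$ ordered as $x_1,-x_1,x_2,-x_2,\dots$.

\subsection{Different rows need different modes}

Let $\mbb{C}_1=\mbb{C}_2=\mbb{R}^2$, $\mbb{W}_1=\mbb{W}_2=[-1,1]^2$, $\lambda>0$ and
\begin{equation*}
A_1=\begin{bmatrix}0&\lambda\\0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\\lambda&0\end{bmatrix}.
\end{equation*}
Then $f(q)=(1+\lambda q_3,\,1+\lambda q_4,\,1+\lambda q_1,\,1+\lambda q_2)$. The LP for mode 1 alone returns $(1+\lambda,1+\lambda,1,1)$, which is not RPI for the inclusion. The selection $\sigma=(1,1,2,2)$ returns $q_i^*=1/(1-\lambda)$ if $\lambda<1$, and gives an unbounded LP otherwise. It is the only active selection at any $q>0$, so strategy iteration stops within two rounds.

By contrast, for $\lambda<1$ the fixed-point iteration gives $q_i^{[k]}=(1-\lambda^k)q_i^*$, and no iterate is RPI. With $\lambda=1-2^{-L}$, the data have $O(L)$ bits, yet at least $2^{L-1}$ steps are needed to reach $q^*/2$.

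\subsection{Disturbance sets without interior}

Take one mode with domain $\mbb{R}^3$, disturbance set $[-1,1]\times\{0\}\times\{0\}$, and the stable matrix
\begin{equation*}
A=\begin{bmatrix}0.5&0&0\\0&0.6&-0.6\\0&0.6&0.6\end{bmatrix}.
\end{equation*}
Here $S=\{1,2\}$ and $q^*=(2,2,0,0,0,0)$. Without~\eqref{eq:lpc}, the vector $(2,2,t,t,t,t)$ is feasible for every $t\ge0$, so the LP would be unbounded although an RPI box exists.

The strict inequality in~\eqref{eq:near} matters too. Let $n=1$, with the two modes $x^+=x$ and $x^+\in[-1,1]$. Then $f_i(q)=\max\{q_i,1\}$ and $q^*=(1,1)$. The selection of the first mode in both rows is active at $q^*$, but its LP is unbounded. Any vector satisfying~\eqref{eq:near} has $\hat q_i<1$, and so it selects the second mode, whose LP returns $q^*$.

\section{Conclusions}
\label{sec:conc}

For a rational linear difference inclusion whose disturbance sets and mode domains contain the origin, the $(P,r)$-mRPI set can be computed exactly, or shown not to exist, in polynomial time. Once a mode has been selected for each normal vector, one LP of the kind introduced in~\cite{Tro16} gives the answer. If a disturbance set may exclude the origin, the existence problem is NP-complete. Whether the selection can be found in strongly polynomial time, or within a polynomial bound of low degree, is not settled here.

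\begin{thebibliography}{99}

\bibitem{Tro16}
P.~Trodden, ``A one-step approach to computing a polytopic robust positively invariant set,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~12, pp. 4100--4105, 2016; arXiv:1504.06488.

\bibitem{MSR05}
D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, no.~2, pp. 219--224, 2005.

\bibitem{RKC13}
S.~V. Rakovi\'c, B.~Kouvaritakis, and M.~Cannon, ``Equi-normalization and exact scaling dynamics in homothetic tube model predictive control,'' \emph{Systems \& Control Letters}, vol.~62, no.~2, pp. 209--217, 2013.

\bibitem{RT25}
S.~V. Rakovi\'c and P.~Trodden, ``Equi-normalized robust positively invariant sets for linear difference inclusions,'' \emph{Automatica}, vol.~171, art. 111930, 2025.

\bibitem{VMH24}
M.~E. Villanueva, M.~A. M\"uller, and B.~Houska, ``Configuration-constrained tube MPC,'' \emph{Automatica}, vol.~163, 2024; arXiv:2208.12554.

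\bibitem{GS07}
T.~Gawlitza and H.~Seidl, ``Precise relational invariants through strategy iteration,'' in \emph{Computer Science Logic}, LNCS 4646. Springer, 2007, pp. 23--40.

\bibitem{GM12}
T.~M. Gawlitza and D.~Monniaux, ``Invariant generation through strategy iteration in succinctly represented control flow graphs,'' \emph{Logical Methods in Computer Science}, vol.~8, no.~3, 2012; arXiv:1209.0643.

\bibitem{OAI26}
OpenAI, preprint on a strongly polynomial algorithm for linear programming, 2026, Theorems~2 and~8; cited here through \cite{LXF26} and \cite{ACIT26}.

\bibitem{LXF26}
T.~Lu, H.~Xiao, and Q.~Fang, ``A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions,'' arXiv:2611.35463, 2026.

\bibitem{ACIT26}
A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke, ``Approximating the values of concurrent stochastic games in polynomial time,'' arXiv:2612.28612, 2026.

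\bibitem{Fea26}
J.~Fearnley, ``How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time,'' arXiv:2612.02217, 2026.

\bibitem{Sch86}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{LN12}
B.~Lemmens and R.~Nussbaum, \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.

\bibitem{Bre76}
R.~P. Brent, ``Fast multiple-precision evaluation of elementary functions,'' \emph{Journal of the ACM}, vol.~23, no.~2, pp. 242--251, 1976.

\bibitem{Bla99}
F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, no.~11, pp. 1747--1767, 1999.

\bibitem{Ye11}
Y.~Ye, ``The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate,'' \emph{Mathematics of Operations Research}, vol.~36, no.~4, pp. 593--603, 2011.

\bibitem{HMZ13}
T.~D. Hansen, P.~B. Miltersen, and U.~Zwick, ``Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor,'' \emph{Journal of the ACM}, vol.~60, no.~1, 2013.

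\bibitem{AG13}
M.~Akian and S.~Gaubert, ``Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial,'' arXiv:1310.4953, 2013.

\bibitem{Con92}
A.~Condon, ``The complexity of stochastic games,'' \emph{Information and Computation}, vol.~96, no.~2, pp. 203--224, 1992.

\bibitem{Ber82}
S.~J. Berkowitz, ``On some relationships between monotone and non-monotone circuit complexity,'' Technical Report, University of Toronto, 1982.

\end{thebibliography}

\end{document}
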